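# IVX Structural Break Tests with Many Persistent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null limit of the sup IVX-Wald statistic for structural change depends on the local-to-unity coefficients, so the critical values of Andrews and of Bai and Perron lack justification. We study this limit as the number $p$ of predictors grows and show that: (i) the largest rejection probability at the standard critical values, over an unbounded class of persistence matrices, tends to the nominal level, for every level and every fixed number of breaks; (ii) when the average persistence coefficient is $o(p)$ the statistic becomes pivotal, but its law is that of the supremum of a new Gaussian process, whose covariance we obtain in closed form; and (iii) the joint test of predictability and structural break is not valid with the standard critical values, since at a small nominal level $\alpha$ it rejects with probability $\alpha^{3/4+o(1)}$. The main step is an inequality for random projections built from the Lévy area of a high-dimensional Ornstein-Uhlenbeck process.

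*JEL classification:* C12, C22, C26, C55.

**Keywords:** Predictive regression, parameter instability, IVX filtration, many predictors, Lévy area, random matrices.

## 1 Introduction

The IVX filtration gives a chi-square test of predictability whatever the persistence of the predictors. Katsouris (2023) shows that this robustness is lost in a search over break dates. With local-to-unit-root predictors, the cross moment of instruments and predictors accumulates at a random rate, and the sup IVX-Wald statistic inherits the persistence coefficients. That paper also cautions that a large number of predictors may distort inference further. This suggests the following question: "Do the standard critical values for IVX break tests get worse or better as predictors are added?"

We give three answers. (i) For the break test they become valid, uniformly over a large class of persistence matrices. (ii) This does not happen because the standard limit is restored. The statistic has a different, stochastically smaller limit, which we compute. (iii) For the joint test of predictability and break they fail, because its two components remain correlated, with correlation $1/3$ at the middle of the sample.

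**Related Literature.** Firstly, Andrews (1993) and Bai and Perron (1998) provide the standard break tests. Hansen (2000) shows that unstable regressor moments change the null law, and he and Georgiev et al. (2018) respond with a bootstrap. The IVX method is due to Phillips and Magdalinos (2009) and Kostakis et al. (2015), and Demetrescu et al. (2023) develop its subsample theory. The functional we study is that of Katsouris (2023, Theorem 2). Fei (2024) also studies the joint test, and recommends the standard critical values on numerical evidence for one predictor. We know of no earlier proof that these values control the size of an IVX break test under local unit roots.

Secondly, Gupta and Seo (2025) obtain Gaussian limits for break statistics with many regressors. They assume that the sample moments accumulate linearly in time, which is the condition that fails here.

Thirdly, Dela Cruz and Oberhauser (2026) prove that the singular values of the Brownian Lévy area matrix at a fixed time follow an absolute Cauchy law in high dimension. We need the joint behaviour of the areas over several intervals, with mean reversion. We use the Fourier series of the area (Lévy, 1951; Kloeden et al., 1992), block linearization (Haagerup and Thorbjørnsen, 2005) and the leave-one-out method (Silverstein and Bai, 1995). The new step is a maximum principle argument that orders two covariance functions without computing the unknown one.

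**Outline.** Section 2 sets out the model, Section 3 states the results, Section 4 evaluates them numerically and Section 5 concludes. The proofs are in the Appendix.

## 2 Econometric Model and main assumptions

We write $\top$ for transposition and reserve primes for a second set of break dates. The Euclidean and operator norms are $\|\cdot\|$, and $\operatorname{tr}_p=p^{-1}\operatorname{tr}$.

### 2.1 Predictive Regression Model

Under the null hypothesis of stability,
$$y_t=\beta_0+\beta^\top x_{t-1}+u_t,\qquad x_t=(\mathbf I-C/T)x_{t-1}+v_t,\tag{2.1}$$
where $x_0=O_P(1)$, $C=\operatorname{diag}(c_1,\dots,c_p)$, and $v_t$ has long-run covariance $\Omega>0$. Put $\bar C=\Omega^{-1/2}C\Omega^{1/2}$ and fix $K<\infty$.

**Assumption 1.** $\bar C$ belongs to the class $\mathcal C_p$ of matrices $S+\Delta$ with $S$ symmetric positive semidefinite and $\|\Delta\|\le K$.

**Remark 1.** There is no bound on $S$. The assumption covers:

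- bounded $c_i$ of either sign, when $\Omega$ has bounded condition number;
- any common $c\ge0$, with any $\Omega$;
- arbitrary $c_i\ge0$, when $\Omega$ is diagonal.

Fix the number of breaks $m\ge1$ and a trimming constant $0<\varepsilon<1/(m+1)$. A vector $s$ of $m$ break fractions divides $[0,1]$ into regimes $I_1,\dots,I_{m+1}$ of lengths $d_k$. Let $\Pi$ be the set of $s$ for which every $d_k\ge\varepsilon$.

### 2.2 The IVX filtration and the null limit

The instrument is $z_t=(1-c_z/T^{\delta_z})z_{t-1}+x_t-x_{t-1}$, with scalar $c_z>0$ and $\delta_z\in(1/2,1)$. The variables $y_t$ and $x_{t-1}$ are demeaned over the full sample. The statistic is the Wald statistic for equality of the IVX slope estimates of the $m+1$ regimes. It is unchanged when $x_t$ is replaced by $\Omega^{-1/2}x_t$.

In these coordinates, let $W$ and $B$ be independent standard Brownian motions in $\mathbb R^p$. Define
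$$dJ=-\bar CJ\,dr+dW,\quad J(0)=0,\quad \mu=\int_0^1J\,dr,\qquad \Psi(I)=|I|\,\mathbf I+\int_I dJ\,(J-\mu)^\top.\tag{2.2}$$
For fixed $p$ and $T\to\infty$, the normalized regime sums of $zx^\top$, $zz^\top$ and $zu$ converge jointly to $\Psi(I_k)$, $d_k\mathbf I$ and the increment $B(I_k)$, respectively. This is Lemma 1 of Katsouris (2023), for conditionally homoscedastic martingale difference errors. The null limit of the Wald process is therefore
$$\mathcal W_p(s)=\min_{\beta\in\mathbb R^p}\sum_{k=1}^{m+1}d_k^{-1}\|B(I_k)-\Psi(I_k)\beta\|^2.\tag{2.3}$$
For $m=1$ this is the functional $\mathbf N^\top\mathbf M^{-1}\mathbf N$ of that paper's Theorem 2, with the stochastic integral ordered as in $zx^\top$.

With stationary predictors, $\Psi(I)$ is replaced by $|I|\mathbf I$, which gives
$$\mathcal W^0_p(s)=\sum_k d_k^{-1}\|B(I_k)\|^2-\|B(1)\|^2.\tag{2.4}$$
The standard critical value $\kappa_p(\alpha)$ is the upper $\alpha$-quantile of $\sup_\Pi\mathcal W_p^0$.

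All our results concern the functional (2.3). Thus $T\to\infty$ first and $p\to\infty$ afterwards.

## 3 Structural Break and Joint Predictability Testing

For $s,t\in\Pi$, a *cell* is an intersection, of positive length, of a regime of $s$ with a regime of $t$. Cell $j$ has length $\ell_j$ and lies in regime $k(j)$ of $s$ and regime $l(j)$ of $t$. Quantities belonging to $t$ carry a prime. We abbreviate $d_j=d_{k(j)}$ and $d_j'=d'_{l(j)}$, and likewise for other quantities indexed by regimes. The covariance of $\mathcal W^0_p/\sqrt{2p}$ is
$$r^0(s,t)=\sum_j\frac{\ell_j^2}{d_jd_j'}-1.\tag{3.1}$$
For $m=1$ and $s\le t$ it equals $s(1-t)/\{t(1-s)\}$.

### 3.1 Sup-Wald Tests under unknown persistence

**Proposition 1.** For all $s,t\in\Pi$,
$$\liminf_{p\to\infty}\ \inf_{\bar C\in\mathcal C_p}\ \frac1{2p}\operatorname{Cov}\big(\mathcal W_p(s),\mathcal W_p(t)\big)\ \ge\ r^0(s,t).$$

In high dimension, then, persistence can only increase the correlation between the statistics at different dates. The search over dates therefore inflates the statistic less than the standard tables allow for.

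**Theorem 1.** For every $\alpha\in(0,1)$,
$$\lim_{p\to\infty}\ \sup_{\bar C\in\mathcal C_p}\ \mathbb P\Big(\sup_{s\in\Pi}\mathcal W_p(s)>\kappa_p(\alpha)\Big)=\alpha.$$

### 3.2 Sup-Wald Tests under strong persistence

For $s\in\Pi$ define positive numbers $N=N(s)$ and $q_1,\dots,q_{m+1}$ by
$$d_k=\frac{Nq_k^2}{1+q_k},\qquad\sum_kq_k=1.\tag{3.2}$$
There is exactly one solution, because $q^2/(1+q)$ increases from $0$ to $\infty$. For each cell put
$$h_j=\frac{\ell_j}{q_jq_j'},\qquad \nu_j=\frac{\ell_j}{Nq_j+N'q_j'-\ell_j}.$$

**Theorem 2.** Let Assumption 1 hold with $\operatorname{tr}_pS=o(p)$. Then the finite-dimensional distributions and the supremum of $(\mathcal W_p-mp)/\sqrt{2p}$ converge to those of a continuous centred Gaussian process $\mathcal G$ with covariance
$$r(s,t)=\frac1{NN'}\left[1-N-N'+\sum_jh_j^2+\sum_j\nu_j(1+h_j)^2+\frac{\big(\sum_j\nu_j(1+h_j)\big)^2}{1-\sum_j\nu_j}\right].\tag{3.3}$$

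The limit contains no nuisance parameter. The first case of Remark 1, which includes exact unit roots, is covered with $S=0$.

**Corollary 1.** Under the conditions of Theorem 2 with $m=1$,
$$r(s,t)\ge r^0(s,t)\big(1+|t-s|/6\big).$$
For every $\alpha\in(0,1)$, the rejection probability at $\kappa_p(\alpha)$ converges to a number $a(\alpha)<\alpha$. Moreover,
$$\lim_{\alpha\to0}\frac{a(\alpha)}\alpha=1-\frac{\int_\varepsilon^{1-\varepsilon}N(s)^{-1}ds}{2\log\{(1-\varepsilon)/\varepsilon\}}.\tag{3.4}$$

### 3.3 Joint Wald Tests

Let $m=1$. The joint statistic of Katsouris (2023, Corollary 2) adds the full-sample IVX-Wald statistic to the break statistic. Under no predictability and no break, its limit is $\|B(1)\|^2+\sup_\Pi\mathcal W_p$. Its standard critical value is the upper $\alpha$-quantile of $\chi_p^2+\sup_\Pi\mathcal W_p^0$, with independent summands.

**Theorem 3.** Under the conditions of Theorem 2 with $m=1$, the variable $(\|B(1)\|^2-p)/\sqrt{2p}$ converges, jointly with the limits in that theorem, to a standard normal $\xi$. The pair $(\xi,\mathcal G)$ is Gaussian, with
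$$\operatorname{Cov}(\xi,\mathcal G(s))=\theta(s):=\frac{q_1q_2}{1-q_1q_2}\in\big(0,\tfrac13\big],\qquad\theta(\tfrac12)=\tfrac13.$$
The limiting rejection probability of the joint test at its standard critical value is $\alpha^{3/4+o(1)}$ as $\alpha\to0$.

**Remark 2.** There is a simple repair. The sum of the two regime-wise IVX-Wald statistics has limit $\sum_k\|B(I_k)\|^2/d_k$; compare the subsample tests of Demetrescu et al. (2023). By (2.4), its supremum has the standard joint law for every $p$.

## 4 Numerical Illustration

The following numbers are evaluations of the formulas above for $m=1$, not simulations.

| $(s,t)$ | $r^0(s,t)$ | $r(s,t)$ |
|---|---|---|
| $(0.40,\,0.60)$ | 0.444 | 0.491 |
| $(0.15,\,0.85)$ | 0.031 | 0.081 |

For $\varepsilon=0.15$ the ratio (3.4) is about $0.93$, so the break test is only mildly conservative at small levels. At the known date $s=1/2$, the joint test with $\chi^2_{2p}$ critical values has limiting size $1-\Phi(\sqrt3\,z_{1-\alpha}/2)$, where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. This is 7.7% at the 5% level and 2.2% at the 1% level.

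## 5 Conclusion

With many predictors, the standard critical values are valid for the sup IVX-Wald break test and invalid for the joint test.

Our results do not cover small $p$, or an unbounded nonsymmetric part of $\bar C$. They also give no rate at which $p$ may grow with $T$. Other effects can arise in that regime: see Gupta and Seo (2025) on higher-order dependence, and Xu and Guo (2024) on finite-sample IVX distortions.

## References

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61.

Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* 66.

Dela Cruz, D. and Oberhauser, H. (2026). The singular values of Lévy's area matrix. arXiv:2606.08928.

Demetrescu, M., Georgiev, I., Rodrigues, P. M. M. and Taylor, A. M. R. (2023). Extensions to IVX methods of inference for return predictability. *Journal of Econometrics* 237.

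Fei, Y. (2024). A joint test of predictability and structural break in predictive regressions. *Empirical Economics*.

Georgiev, I., Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2018). Testing for parameter instability in predictive regression models. *Journal of Econometrics* 204.

Gupta, A. and Seo, M. H. (2025). Optimal break tests for large linear time series models. arXiv:2510.12262.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics* 162.

Hansen, B. E. (2000). Testing for structural change in conditional models. *Journal of Econometrics* 97.

Hüsler, J. (1990). Extreme values and high boundary crossings of locally stationary Gaussian processes. *Annals of Probability* 18.

Katsouris, C. (2023). Predictability tests robust against parameter instability. arXiv:2307.15151.

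Kloeden, P. E., Platen, E. and Wright, I. W. (1992). The approximation of multiple stochastic integrals. *Stochastic Analysis and Applications* 10.

Kostakis, A., Magdalinos, T. and Stamatogiannis, M. P. (2015). Robust econometric inference for stock return predictability. *Review of Financial Studies* 28.

Lévy, P. (1951). Wiener's random function, and other Laplacian random functions. *Proceedings of the Second Berkeley Symposium*.

Lifshits, M. A. (1995). *Gaussian Random Functions*. Kluwer.

Phillips, P. C. B. and Magdalinos, T. (2009). Econometric inference in the vicinity of unity. Working paper, Singapore Management University.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis* 54.

Xu, K.-L. and Guo, J. (2024). A new test for multiple predictive regression. *Journal of Financial Econometrics* 22.

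## Appendix A. Asymptotic Theory

Rotate the coordinates so that $S$ is diagonal. The nuclear and Hilbert-Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $K,m,\varepsilon$, but never on $p$ or $S$. For a random variable $U$, the notation $U\lesssim a$ means that each moment of $U/a$ is bounded by such a constant. We use freely that all $L^n$ norms of a Gaussian polynomial of degree at most two are comparable.

We also use three standard facts on continuous centred Gaussian processes with positive variance on a compact set (Lifshits, 1995).

- The supremum has a continuous distribution.
- With the variances fixed, raising the covariances makes the supremum stochastically smaller (Slepian's inequality).
- As $x\to\infty$, $\log\mathbb P(\sup>x)\sim-x^2/(2\sigma^2)$, where $\sigma^2$ is the largest variance.

### A.1 Reduction to projections

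On $L^2([0,1];\mathbb R^p)$, let $E_s$ project onto the functions that are constant on each regime of $s$, and let $E_\varnothing$ project onto the constants. Let $Q(X)$ be the projection onto the range of $X$. With $\dot B$ denoting white noise,
$$X_s\beta=\sum_k\mathbf 1_{I_k}d_k^{-1}\Psi(I_k)\beta,\qquad P_s=E_s-Q(X_s),\qquad \mathcal W_p(s)=\|P_s\dot B\|^2.$$
Set $r_p(s,t)=\operatorname{tr}_p(P_sP_t)$ and $\theta_p(s)=\operatorname{tr}_p(E_\varnothing P_s)$.

Define $\Psi^\circ$ and $X_s^\circ$ by replacing $\mu$ with $0$. By Itô's formula, the symmetric part of $\Psi^\circ([0,1])$ is $(\mathbf I+J(1)J(1)^\top)/2$. Hence
$$\|X_s^\circ\beta\|\ge\|\Psi^\circ([0,1])\beta\|\ge\|\beta\|/2.\tag{A.1}$$
The maps $X_s$ and $X_s^\circ$ agree on the hyperplane $\mu^\perp$. Therefore $P_s^+=E_s-Q(X_s^\circ|_{\mu^\perp})$ has rank $mp+1$, and $P_s^+-P_s$ is a projection of rank at most one.

For a finite-rank operator $M$ put
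$$\mathfrak d(M)=p^{-1}\inf\{\operatorname{rank}M_0+\|M_1\|_1+\|M_2\|_2^2:\ M=M_0+M_1+M_2\}.$$
The value of $\mathfrak d$ at a sum of two operators is at most twice the sum of its values.

**Lemma 1.** If $X$ and $Y$ have the same domain and their singular values are at least $1/2$, then $p^{-1}\|Q(X)-Q(Y)\|_2^2\lesssim\mathfrak d(X-Y)$.

*Proof.* Let $M=(\mathbf I-Q(X))Q(Y)=(\mathbf I-Q(X))(Y-X)(Y^\top Y)^{-1}Y^\top$. Then $\|M\|\le1$, $\mathfrak d(M)\le4\mathfrak d(X-Y)$ and $\|Q(X)-Q(Y)\|_2^2=2\|M\|_2^2$.

Given a decomposition of $M$, let $H$ project onto $\ker M_0$. Then
$$\|M\|_2^2\le\operatorname{rank}M_0+\|MH\|_2^2,\qquad \|MH\|_2^2\le\|M_1\|_1+\|MH\|_2\|M_2\|_2.$$
The second inequality gives $\|MH\|_2^2\le2\|M_1\|_1+\|M_2\|_2^2$. ∎

Put $V(\omega)=2\omega(S^2+\omega^2)^{-1}$.

**Lemma 2.** Let $I\subset[0,1]$ be an interval of length $\ell$, and let $\omega_n=2\pi n/\ell$. There are independent vectors $a_n,b_n\sim\mathcal N(0,V(\omega_n))$, $n\ge1$, depending only on the increments of $W$ on $I$, with the following property. Writing $U_n=a_nb_n^\top-b_na_n^\top$, for $\rho,\eta\in(0,1]$ we have
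$$\mathfrak d(\rho\Psi^\circ(I))\lesssim\rho\sqrt\ell,\tag{A.2}$$
$$\mathbb E\,\mathfrak d\Big(2\Psi^\circ(I)-\ell\mathbf I-\sum_{\eta p\le\omega_n\le p/\eta}U_n\Big)\lesssim\eta+(\eta p)^{-1/2}.\tag{A.3}$$

*Proof.* Write $I=[r_0,r_0+\ell]$ and let $\delta$ be the increment of $J$ over $I$. Since $\|e^{-r\bar C}\|\le e^K$ on $[0,1]$, we have $\|J(r)\|\lesssim\sqrt p$. Next,
$$J(r)=\int_0^re^{-S(r-u)}(dW-\Delta J\,du).$$
The Wiener integral, multiplied by $S^{1/2}$, has covariance at most $\mathbf I/2$. Together with $\|S^{1/2}e^{-Su}\|\le u^{-1/2}$, this gives $\|S^{1/2}J(r)\|\lesssim\sqrt p$. Restarting the formula at $r_0$ and using $1-e^{-x}\le\sqrt x$ gives $\|\delta\|\lesssim\sqrt{p\ell}$.

Let $\zeta_n,\xi_n,\hat J_n$ be the integrals over $I$ of $\ell^{-1/2}e^{-i\omega_n(r-r_0)}$ against $dJ$, $dW$ and $J\,dr$. Let $\bar J$ be the mean of $J$ on $I$. The Fourier series of the Lévy area gives
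$$2\Psi^\circ(I)=\ell\mathbf I+F+\sum_{n\ne0}\frac{2i}{\omega_n}\zeta_n\zeta_n^*,\qquad F=2\delta\bar J^\top+(2J(r_0)+\delta-2\bar J)\delta^\top,$$
where the symmetric partial sums converge in probability. This identity for Brownian motion holds for $J$ because the two laws are equivalent. Note that $\operatorname{rank}F\le2$ and $\|F\|_1\lesssim p\sqrt\ell$.

The equation for $J$ and integration by parts give
$$\zeta_n=\xi_n-\bar C\hat J_n=\ell^{-1/2}\delta+i\omega_n\hat J_n.$$
Thus $(S+i\omega_n)\hat J_n=\xi_n-\ell^{-1/2}\delta-\Delta\hat J_n$, whence $\|\hat J_n\|\lesssim\sqrt p/|n|$. With $H_n=i\omega_n(S+i\omega_n)^{-1}$, the same identities give
$$\zeta_n-H_n\xi_n=\ell^{-1/2}S(S+i\omega_n)^{-1}\delta-H_n\Delta\hat J_n.$$
This has norm $\lesssim\sqrt{p/|n|}$, because $\|S^{1/2}(S+i\omega)^{-1}\|\le|\omega|^{-1/2}$.

Define $a_n+ib_n=2\omega_n^{-1/2}H_n\xi_n$. These vectors have the stated law. For every integer $n_0\ge0$ we obtain
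$$2\Psi^\circ(I)=\ell\mathbf I+F+M_0+M_1+\sum_{n>n_0}U_n,$$
where
$$\operatorname{rank}M_0\le2n_0,\qquad\|M_1\|_1\lesssim\sum_{n>n_0}\frac{p\ell}{n^{3/2}}\lesssim\frac{p\ell}{\sqrt{n_0+1}},\qquad\Big\|\sum_{n>n_0}U_n\Big\|_2^2\lesssim\frac{p^2\ell^2}{n_0+1}.$$
The last bound uses $\mathbb E\|U_n\|_2^2\le2(\operatorname{tr}V(\omega_n))^2$.

For (A.2), take $n_0=\lfloor\rho p\ell\rfloor$ and measure $\ell\mathbf I+F$ in nuclear norm. For (A.3), let $n_0$ count the positive frequencies below $\eta p$, measure $F$ by its rank, and apply the last bound to the frequencies above $p/\eta$. ∎

Fix $s,t\in\Pi$ and $\eta\in(0,1)$. Form the finite sum in (A.3) separately on each cell. Let $A_k$ be the total over the cells in regime $k$ of $s$, and $A_l'$ the total over those in regime $l$ of $t$. These skew-symmetric matrices involve $O(p/\eta)$ independent terms $U_n$. A tilde means that $2\Psi(I_k)$ is replaced by $d_k\mathbf I+A_k$, and similarly for $t$.

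**Lemma 3.** We have $\mathbb E|r_p-\tilde r_p|\lesssim\{\eta+(\eta p)^{-1/2}\}^{1/2}$, and $\mathbb E|r_p-\mathbb Er_p|\to0$ uniformly on $\mathcal C_p$. The same holds for $\theta_p$.

*Proof.* The bound (A.1) holds for $\tilde X_s$ by skew-symmetry, and $\|Q(X_s)-Q(X_s^\circ)\|_2\le2$. The first claim now follows from Lemma 1, (A.3) and the Cauchy-Schwarz inequality.

Resampling one $U_n$ changes each projection by an operator of bounded rank and norm. It therefore changes $\tilde r_p$ by $O(1/p)$. The Efron-Stein inequality gives $\operatorname{Var}\tilde r_p=O(1/(\eta p))$. Let $p\to\infty$ and then $\eta\to0$. The argument for $\theta_p$ is identical. ∎

**Lemma 4.** Every sequence with $p\to\infty$ and $\bar C\in\mathcal C_p$ has a subsequence along which the finite-dimensional distributions and the supremum of $\mathcal Z_p=(\mathcal W_p-mp)/\sqrt{2p}$ converge to those of a continuous centred Gaussian process with covariance $\lim\mathbb Er_p$. The convergence is joint with $(\|B(1)\|^2-p)/\sqrt{2p}$. The joint limit is Gaussian, with cross-covariance $\lim\mathbb E\theta_p$.

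*Proof.* Define $\mathcal Z_p^+$ by using $P_s^+$ in place of $P_s$. Let $h=\|s-t\|$. The operator $X_s^\circ-X_t^\circ$ is a sum of boundedly many maps $\beta\mapsto f\,\Psi^\circ(I)\beta$ with $f\in L^2[0,1]$. In each of them, either $\|f\|\lesssim1$ and $|I|\le h$, or $\|f\|\lesssim\sqrt h$. Also $\|E_s-E_t\|_2^2\lesssim ph$. By (A.1), (A.2) and Lemma 1,
$$p^{-1}\|P_s^+-P_t^+\|_2^2\lesssim\sqrt h.$$
Given $J$, the left side is the variance of the centred Gaussian quadratic form $\mathcal Z_p^+(s)-\mathcal Z_p^+(t)$. This increment is therefore $\lesssim h^{1/4}$, and Kolmogorov's criterion makes $\mathcal Z_p^+$ tight in $C(\Pi)$.

We have $\mathcal Z_p\le\mathcal Z_p^+$, and the difference is $O_P(p^{-1/2})$ at each point. Approximating $\Pi$ by finite grids shows that the two suprema differ by $o_P(1)$.

Given $J$, any fixed linear combination of the variables in the lemma has the law of $\sum_i\gamma_i(\chi^2_{1,i}-1)+O(p^{-1/2})$, with $\max|\gamma_i|=O(p^{-1/2})$ and $\sum\gamma_i^2=O(1)$. Its characteristic function is therefore within $O(p^{-1/2})$ of the centred Gaussian one with the same variance. That variance is linear in $r_p$ and $\theta_p$, which concentrate by Lemma 3. This identifies every subsequential limit. ∎

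The same proof applies to $\mathcal W_p^0$ and gives a limit $\mathcal G^0$ with covariance $r^0$. For $m=1$ this is Proposition 4.1 of Gupta and Seo (2025).

### A.2 Resolvent equations

From now on constants may also depend on $s,t,\eta$. Let $e_0,\dots,e_{m+1}$ be the standard basis of $\mathbb R^{m+2}$, and put
$$\sigma_k=e_0e_k^\top+e_ke_0^\top,\qquad L=\operatorname{diag}(1,d_1,\dots,d_{m+1})\otimes\mathbf I+\sum_k\sigma_k\otimes A_k,\qquad G=L^{-1}.$$
The sum is skew-symmetric, so $\|G\|\le1/\varepsilon$ and $G+G^\top>0$. Subscripts on $G$ denote $p\times p$ blocks. Define $L'$ and $G'$ for $t$ in the same way, and let
$$\Lambda=\Big(\sum_j\ell_je_{k(j)}e_{l(j)}^\top-e_0e_0^\top\Big)\otimes\mathbf I.$$

Three symmetries of the law of the $U_n$ simplify the expectations.

- Changing the signs of coordinates of $\mathbb R^p$ shows that all blocks of $\mathbb EG$ and $\mathbb E(G\Lambda G')$ are diagonal.
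- Changing the sign of one $A_k$ shows that $\mathbb EG$ is block diagonal.
- Changing the sign of every $U_n$ shows that the $(0,l)$ and $(k,0)$ blocks of $\mathbb E(G\Lambda G')$ vanish for $k,l\ge1$.

We identify diagonal matrices with vectors and operate on them entrywise. Put
$$g_a=\mathbb EG_{aa},\qquad c_0=-\mathbb E(G\Lambda G')_{00},\qquad c_j=\mathbb E(G\Lambda G')_{k(j)l(j)}.$$
For arrays $f=(f_0,(f_j))$ of diagonal matrices, use the inner product $f\cdot\hat f=\operatorname{tr}_p(f_0\hat f_0+\sum_jf_j\hat f_j)$. Let $\mathbf c=(c_0,(c_j))$ and $\mathbf b=(1,(\ell_j))$.

**Lemma 5.**
$$\mathbb E\tilde r_p=\mathbf b\cdot\mathbf c-\operatorname{tr}_p(g_0+g_0'),\qquad \mathbb E\tilde\theta_p=\operatorname{tr}_p\Big(\sum_kd_k^2g_k-g_0\Big).$$

*Proof.* Let $H=\mathbf I-\sum_kA_k^2/d_k$. On $I_k\times I_l$, the kernel of $\tilde P_s$ is
$$\mathbf 1_{k=l}\,d_k^{-1}\mathbf I-(\mathbf I+A_k/d_k)H^{-1}(\mathbf I-A_l/d_l).$$
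By the Schur complement formula this equals $G_{kl}+G_{k0}-G_{0l}-G_{00}$. The second identity follows. We also obtain
$$\tilde r_p=\sum_j\ell_j\operatorname{tr}_p\big[(e_{k(j)}-e_0)^\top G(\Lambda+\Lambda_1)G'(e_{l(j)}+e_0)\big],$$
where $\Lambda_1=\sum_ld_l'e_0e_l^\top-\sum_kd_ke_ke_0^\top$ and factors $\otimes\mathbf I$ are suppressed. The term $\Lambda$ contributes $\mathbf b\cdot\mathbf c$ to the expectation.

Let $A=\sum_kA_k=\sum_lA_l'$. The equations $GL=\mathbf I$ and $L'G'=\mathbf I$ give
$$\sum_kd_kG_{ak}=\mathbf 1_{a\ne0}\mathbf I-G_{a0}A,\qquad\sum_ld_l'G'_{lb}=\mathbf 1_{b\ne0}\mathbf I-AG'_{0b}.$$
Hence $(G\Lambda_1G')_{ab}=\mathbf 1_{b\ne0}G_{a0}-\mathbf 1_{a\ne0}G'_{0b}$, and $\Lambda_1$ contributes $-\operatorname{tr}_p(g_0+g_0')$. ∎

Write $\int$ for $\pi^{-1}\int_{\eta p}^{p/\eta}d\omega$. Define the following functions of $\omega$:
$$\langle f\rangle=\operatorname{tr}(Vf),\qquad Y_k=\langle g_0\rangle\langle g_k\rangle\ge0,\qquad D_j=(1+Y_j)(1+Y_j').$$
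Define a linear map on arrays by
$$
\begin{aligned}
(\mathcal Lf)_0&=\frac{f_0}{g_0g_0'}-\sum_j\ell_j\int V\,\frac{\langle f_j\rangle+\langle g_j\rangle\langle g_j'\rangle\langle f_0\rangle}{D_j},\\
(\mathcal Lf)_j&=\frac{f_j}{g_jg_j'}-\ell_j\int V\,\frac{\langle f_0\rangle+\langle g_0\rangle\langle g_0'\rangle\langle f_j\rangle}{D_j}.
\end{aligned}
$$
The map $\mathcal L$ is symmetric, and its off-diagonal entries are nonpositive. We write $\approx$ for equality up to an entrywise error $O(p^{-1/2})$.

**Lemma 6.** For large $p$ the entries of each $g_a$ are bounded away from zero, and
$$\frac1{g_0}\approx1+\sum_kd_k\int\frac{V\langle g_k\rangle}{1+Y_k},\qquad\frac1{g_k}\approx d_k+d_k\int\frac{V\langle g_0\rangle}{1+Y_k}.\tag{A.4}$$
The same holds with primes. Moreover, $\mathcal L\mathbf c\approx\mathbf b$.

*Proof.* Consider
$$\mathbf L=\begin{pmatrix}L&-\Lambda\\0&L'\end{pmatrix}=\mathbf D\otimes\mathbf I+\sum_n\boldsymbol\sigma_n\otimes U_n,\qquad\mathbf G=\mathbf L^{-1}=\begin{pmatrix}G&G\Lambda G'\\0&G'\end{pmatrix}.$$
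Here $\mathbf D$ is deterministic, $n$ runs over the retained terms of all cells, and $\boldsymbol\sigma_n=\operatorname{diag}(\sigma_{k(j)},\sigma_{l(j)})$ in cell $j$. Let $\mathbf G^{(n)}$ be the inverse with term $n$ deleted. All these inverses have bounded norm.

Term $n$ equals $\Theta\Xi\Theta^\top$, where
$$\Theta=\mathbf I\otimes(a_n,b_n),\qquad\Xi=\boldsymbol\sigma_n\otimes\iota,\qquad\iota=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
The resolvent identity reads
$$\mathbf G^{(n)}-\mathbf G=\mathbf G^{(n)}\Theta\Xi\Theta^\top\mathbf G=\mathbf G\Theta\Xi\Theta^\top\mathbf G^{(n)}.\tag{A.5}$$
The matrix $V_n=V(\omega_n)$ has norm $O(1/p)$, so $\|\Theta\|\lesssim1$. For a fixed unit vector $x$, independence shows that $\Theta^\top x$, $\Theta^\top\mathbf G^{(n)}x$ and $\Theta^\top\mathbf G^{(n)\top}x$ have norms $\lesssim p^{-1/2}$. By (A.5), so does $\Theta^\top\mathbf Gx$, and $\|\mathbb E\mathbf G^{(n)}-\mathbb E\mathbf G\|=O(1/p)$.

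Let $\Gamma_n$ have entries $\operatorname{tr}(V_n\mathbb E\mathbf G_{ab})$, and put $\Upsilon=\Theta^\top\mathbf G^{(n)}\Theta-\Gamma_n\otimes\mathbf I_2$. Given $\mathbf G^{(n)}$, the Gaussian forms in $\Upsilon$ have variance $O(1/p)$. Deleting or resampling one term changes $\operatorname{tr}(V_n\mathbf G_{ab})$ by $O(1/p)$. The Efron-Stein inequality therefore gives $\mathbb E\|\Upsilon\|^2=O(1/p)$.

With $M=\Gamma_n\boldsymbol\sigma_n$, (A.5) gives
$$(\mathbf I+M\otimes\iota)\Theta^\top\mathbf G=\Theta^\top\mathbf G^{(n)}-\Upsilon\Xi\Theta^\top\mathbf G.$$
The matrix $\mathbf I+M^2$ is bounded and upper triangular, with diagonal entries at least one. So
$$(\mathbf I+M\otimes\iota)^{-1}=\big((\mathbf I+M^2)^{-1}\otimes\mathbf I_2\big)(\mathbf I-M\otimes\iota)$$
is bounded. Solve for $\Theta^\top\mathbf G$, multiply by $\Theta\Xi$, and take expectations. Tested against unit vectors, the term with $\Upsilon$ is $O(p^{-3/2})$ by Hölder's inequality. In the other term, use $\mathbb E[(a_n,b_n)\,\tau\,(a_n,b_n)^\top]=(\operatorname{tr}\tau)V_n$ for a $2\times2$ matrix $\tau$. Summing over $n$ in $\mathbb E(\mathbf{LG})=\mathbf I$ gives, in operator norm,
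$$\Big(\mathbf D\otimes\mathbf I+2\sum_n\Sigma_n\otimes V_n\Big)\mathbb E\mathbf G=\mathbf I+O(p^{-1/2}),\qquad\Sigma_n=\boldsymbol\sigma_nM(\mathbf I+M^2)^{-1}.\tag{A.6}$$

In cell $j$, the matrix $\Sigma_n$ involves only the two index pairs $(0,0')$ and $(k(j),l(j)')$, which $\boldsymbol\sigma_n$ exchanges. On these pairs $\Gamma_n$ is block diagonal, with blocks
$$\Gamma^0=\begin{pmatrix}\langle g_0\rangle&-\langle c_0\rangle\\0&\langle g_0'\rangle\end{pmatrix},\qquad\Gamma^1=\begin{pmatrix}\langle g_j\rangle&\langle c_j\rangle\\0&\langle g_j'\rangle\end{pmatrix}.$$
The corresponding blocks of $\Sigma_n$ are $\Gamma^1(\mathbf I+\Gamma^0\Gamma^1)^{-1}$ and $\Gamma^0(\mathbf I+\Gamma^1\Gamma^0)^{-1}$. Their upper left entries are $\langle g_j\rangle/(1+Y_j)$ and $\langle g_0\rangle/(1+Y_j)$, and their lower right entries are the primed versions. Their upper right entries are
$$\frac{\langle c_j\rangle+\langle g_j\rangle\langle g_j'\rangle\langle c_0\rangle}{D_j},\qquad-\frac{\langle c_0\rangle+\langle g_0\rangle\langle g_0'\rangle\langle c_j\rangle}{D_j}.$$

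As functions of $\omega$, the summands in (A.6) are $O(1/p)$ with derivatives $O(1/p^2)$. So $2\sum_n$ over cell $j$ may be replaced by $\ell_j\int$, with error $O(1/p)$. The first factor in (A.6) is bounded, so the diagonal blocks give the lower bound and (A.4). The blocks $(0,0')$ and $(k(j),l(j)')$, divided by $g_0'$ and $g_j'$, then give $\mathcal L\mathbf c\approx\mathbf b$. ∎

Put $y_k=p^{-1}\int Y_k/(1+Y_k)$. Multiplying (A.4) by $g_0$ or $g_k$ and taking traces gives
$$\operatorname{tr}_pg_0+\sum_kd_ky_k\approx1,\qquad\operatorname{tr}_pg_k+y_k\approx1/d_k.\tag{A.7}$$

### A.3 Proofs of the main results

**Proof of Proposition 1.** Let $\lambda_j=\ell_j/d_j$ and $\lambda_j'=\ell_j/d_j'$, both in $(0,1]$. Consider the positive arrays
$$\varphi=(g_0,(\lambda_jg_j')),\qquad\varphi'=(g_0',(\lambda_j'g_j)).$$
Substituting (A.4) for $1/g_0'$ and $1/g_j$ gives $\mathcal L\varphi\approx\mathbf b+R$, where
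$$R_0=\sum_j\ell_j(1-\lambda_j)\int\frac{V\langle g_j'\rangle}{D_j},\qquad R_j=\ell_j(1-\lambda_j)\int\frac{V\langle g_0\rangle Y_j'}{D_j}.\tag{A.8}$$
Thus $R$ is bounded and nonnegative. Symmetrically, $\mathcal L\varphi'\approx\mathbf b+R'$ with $R'\ge0$.

We claim that, entrywise,
$$\mathbf c\le(1+O(p^{-1/2}))\,\varphi'.\tag{A.9}$$
Let $\rho$ be the largest entry of $\mathbf c/\varphi'$, and suppose that $\rho>1$. The array $\rho\varphi'-\mathbf c$ is nonnegative and vanishes at some coordinate. At that coordinate $\mathcal L(\rho\varphi'-\mathbf c)\le0$, because the off-diagonal entries of $\mathcal L$ are nonpositive. Hence $\rho(\mathbf b-O(p^{-1/2}))\le\mathbf b+O(p^{-1/2})$ there. The entries of $\mathbf b$ are fixed and positive, so (A.9) follows.

By the symmetry of $\mathcal L$,
$$\mathbf b\cdot\mathbf c\approx(\mathcal L\varphi-R)\cdot\mathbf c\approx\varphi\cdot\mathbf b-R\cdot\varphi'+R\cdot(\varphi'-\mathbf c).$$
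Let $w_j=p^{-1}\int Y_jY_j'/D_j\ge0$. Directly from the definitions,
$$\varphi\cdot\mathbf b=\operatorname{tr}_pg_0+\sum_j\ell_j\lambda_j\operatorname{tr}_pg_j',\qquad R\cdot\varphi'=\sum_j\ell_j(1-\lambda_j)\{y_j'-(1-\lambda_j')w_j\}.$$
Apply the primed version of (A.7), Lemma 5, and the identity $\sum_j\ell_j\lambda_j/d_j'=1+r^0$. The result is
$$\mathbb E\tilde r_p\approx r^0+\sum_j\ell_j(1-\lambda_j)(1-\lambda_j')w_j+R\cdot(\varphi'-\mathbf c).\tag{A.10}$$
The sum is nonnegative, and the last term is at least $-O(p^{-1/2})$ by (A.9).

Given $J$, the mean of $\mathcal W_p(s)$ lies in $\{mp,mp+1\}$ and the covariance is $2p\,r_p$. The normalized covariance in the proposition is therefore $\mathbb Er_p+O(1/p)$. Apply Lemma 3, letting $p\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 1.** Take any sequence $\bar C\in\mathcal C_p$. Pass to a subsequence as in Lemma 4, along which also $(\kappa_p(\alpha)-mp)/\sqrt{2p}\to x$. Then $\mathbb P(\sup\mathcal G^0>x)=\alpha$.

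The limit of $\mathcal Z_p$ has variance $m$, as does $\mathcal G^0$. Its covariance is at least $r^0$ by Proposition 1. Slepian's inequality bounds the limiting rejection probability by $\alpha$.

For the reverse bound, take $\bar C=S=p^2\mathbf I$. For fixed $\eta$ we have $\mathbb E\|A_k\|_2^2\to0$. Lemmas 1 and 3 then give $\mathbb Er_p\to r^0$, so the rejection probability tends to $\alpha$. ∎

**Proof of Theorem 2.** By Lemma 4 it suffices to compute $\lim\mathbb Er_p$.

We first reduce to $S=0$, for which $V$ becomes $V^0=(2/\omega)\mathbf I$. Generate both truncated models from the same standard normal vectors. Since
$$\big((V^0)^{1/2}-V^{1/2}\big)^2\le V^0-V\le S/\omega^2,$$
the expected squared Hilbert-Schmidt distance between the two versions of $A_k$ is $O(\operatorname{tr}_pS)=o(p)$. By Lemma 1 we may take $S=0$. Orthogonal invariance then makes $g_a$, $c_0$ and $c_j$ scalars.

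Let $\eta\to0$ with $p$, so slowly that all the error terms above vanish. The substitution $x=2p/\omega$ gives
$$y_k=\frac2\pi\int_{2\eta}^{2/\eta}\frac{g_0g_k\,dx}{1+x^2g_0g_k}=\sqrt{g_0g_k}+o(1).$$
By (A.7), every limit point of the bounded numbers $g_a$ satisfies
$$g_0+\sum_kd_k\sqrt{g_0g_k}=1,\qquad g_k+\sqrt{g_0g_k}=1/d_k.$$
These equations force $g_0,g_k>0$. With $N=1/g_0$ and $q_k=\sqrt{g_0/g_k}$ they become (3.2), so the limit point is unique.

For $\gamma,\gamma'>0$,
$$\frac2\pi\int_0^\infty\frac{(1,\ x^2)\,dx}{(1+\gamma^2x^2)(1+\gamma'^2x^2)}=\frac1{\gamma+\gamma'}\Big(1,\ \frac1{\gamma\gamma'}\Big).$$
Apply this with $\gamma=1/(Nq_j)$ and $\gamma'=1/(N'q_j')$. In the limit, $w_j=1/(Nq_j+N'q_j')$, and $\mathcal L$ acts on scalar arrays with quadratic form
$$f\cdot\mathcal Lf=NN'\Big[f_0^2+\sum_j\hat f_j^2-\sum_j\ell_jw_j(f_0+\hat f_j)^2\Big],\qquad\hat f_j=q_jq_j'f_j.\tag{A.11}$$
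Since $\mathcal L\varphi\ge\mathbf b>0$, the matrix $\operatorname{diag}(\varphi)\mathcal L\operatorname{diag}(\varphi)$ is strictly diagonally dominant with positive diagonal. So (A.11) is positive definite, and Lemmas 3, 5 and 6 give
$$r=\mathbf b\cdot\mathcal L^{-1}\mathbf b-1/N-1/N'.$$

The bracket in (A.11) has matrix $\mathbf I-U\operatorname{diag}(\ell_jw_j)U^\top$, where column $j$ of $U$ has ones in positions $0$ and $j$. As $U^\top U=\mathbf I+\mathbf 1\mathbf 1^\top$, its inverse is
$$\mathbf I+U\Big(\operatorname{diag}(\nu_j)+\frac{\nu\nu^\top}{1-\sum_j\nu_j}\Big)U^\top.$$
Positive definiteness ensures that $\nu_j>0$ and $\sum_j\nu_j<1$. Since $\mathbf b\cdot f=f_0+\sum_jh_j\hat f_j$, formula (3.3) follows. ∎

For $m=1$, write $\chi=q_1q_2\le1/4$. Summing (3.2) gives $N=(2+\chi)/(1-\chi)\le3$. The preceding proof and Lemma 5 also give
$$\lim\mathbb E\theta_p=\sum_k\frac{d_k}{1+q_k}-\frac1N=\frac{1+2\chi^2}{(1-\chi)(2+\chi)}-\frac{1-\chi}{2+\chi}=\frac\chi{1-\chi}.\tag{A.12}$$

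**Proof of Corollary 1.** Let $s<t$. Only the middle cell contributes to the sum in (A.10), and there $(1-\lambda_j)(1-\lambda_j')=r^0$. In the limit,
$$r=r^0\Big(1+\frac{t-s}{Nq_2+N'q_1'}\Big)+R\cdot\mathcal L^{-1}R',\tag{A.13}$$
where the subscripts refer to regimes. The last term is nonnegative by (A.9), and $N,N'\le3$. This proves the first claim.

It follows that $r\ge r^0e^{(t-s)/7}$. Let $O$ be the stationary Gaussian process with covariance $e^{-|u|}$. Then $r^0$ is the covariance of $O(\operatorname{logit}s)$, and the lower bound is that of $O(\operatorname{logit}s-s/7)$. The second time change is increasing and covers a strictly shorter interval. The law of $O$ has full support, so its quantiles for the supremum are unique, and shortening the interval strictly lowers every crossing probability. Slepian's inequality gives $a(\alpha)<\alpha$.

By (A.8), $R$ and $R'$ are $O(t-s)$. The form (A.11) extends continuously to $s=t$. It is positive definite there, since $\sum_j\nu_j=\sum_kq_k/(2+q_k)<1$. Hence $\mathcal L^{-1}$ is uniformly bounded, and (A.13) gives, uniformly in $s$,
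$$1-r(s,t)=\Big(\frac1{s(1-s)}-\frac1{N(s)}+o(1)\Big)(t-s)\qquad(t\downarrow s).$$
Also $P_t\le E_t$ and $E_sE_tE_s=E_\varnothing+r^0(E_s-E_\varnothing)$. With (A.12), these give $r\le\theta+(1-\theta)r^0<1$ for $s\ne t$.

We now use the following result of Hüsler (1990). Consider a continuous centred unit-variance Gaussian process on a compact interval, with correlation below one off the diagonal. If $1-r(s,t)\sim\lambda(s)|t-s|$ uniformly, with $\lambda$ continuous and positive, then $\mathbb P(\sup>x)\sim x\phi(x)\int\lambda(s)\,ds$, where $\phi$ is the normal density. Applying this to $\mathcal G$ and to $\mathcal G^0$ gives (3.4). ∎

**Proof of Theorem 3.** Lemma 4 and (A.12) give the joint limit and its covariance. The process $\xi+\mathcal G(s)$ has variance $2+2\theta(s)$, whose maximum is $8/3$, attained at $s=1/2$. Under the standard law the corresponding variance is $2$ at every date.

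Let $x_\alpha$ be the limit of the centred and scaled critical value. As $\alpha\to0$,
$$\log\alpha\sim-\frac{x_\alpha^2}4,\qquad\log\mathbb P\big(\xi+\sup\mathcal G>x_\alpha\big)\sim-\frac{3x_\alpha^2}{16}.$$
The ratio of the two logarithms tends to $3/4$. ∎
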